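\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\F}{\mathcal F}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Optimal active sampling: Near-minimax finite population inference under order constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active sampling estimates a finite population characteristic using sampling probabilities that are repeatedly updated by a surrogate model. The probabilities are optimized for the current iteration, which leaves open how the whole procedure compares with the best sequential strategy. We answer this question for every class of populations that is closed under coordinatewise minimum and maximum. This includes binary or continuous monotone responses on any partially ordered set, with any weights. Active sampling reaches root mean squared error $\delta$ with a sample size within a factor $O(\log^2(1/\delta))$ of the minimax sample size over all adaptive strategies, biased or not. The constant is absolute and the estimator is design-unbiased. With one more logarithmic factor, the guarantee extends to populations that violate the constraints, at a penalty of optimal order. A version without a prior adapts to the local difficulty of each population.
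\end{abstract}

\section{Introduction}

Suppose that a deterministic simulator assigns an outcome $y_i\in[0,1]$ to each of $N$ scenarios. Scenario $i$ has a known weight $p_i>0$, and the weights sum to one. The quantity of interest is the finite population mean
\begin{equation}\label{eq:theta}
\theta(y)=\sum_{i=1}^N p_iy_i .
\end{equation}
Each outcome costs one run of the simulator, and only a small fraction of the runs can be afforded.

Imberg et al.\ (2022) proposed active sampling for such problems. A surrogate model is fitted to the outcomes seen so far, and its predictions and their uncertainty determine the next sampling probabilities. Related procedures that also use the predictions as control variates were studied by Zrnic and Cand\`es (2024) and Wu et al.\ (2026). The optimality result of Imberg et al.\ concerns the variance contributed by a single iteration. It does not account for what a draw teaches the surrogate. Nor does it compare active sampling with stratification, bisection, space-filling designs or model-based estimators, some of which they examined empirically.

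Comparisons with all strategies are available for particular classes. Bakhvalov (1959) found the optimal rates for smooth functions on a cube, using a lower bound built from bumps with disjoint supports. Dereich et al.\ (2006) bounded the optimal error for Lipschitz functionals in terms of quantization numbers. For monotone functions on an interval, Novak (1992) showed that the optimal error is of order $n^{-3/2}$ with $n$ adaptive evaluations and of order $n^{-1}$ without adaptation; see also Basak et al.\ (2022). Papageorgiou (1993) obtained the order $n^{-1/2-1/d}$ for the uniform distribution on a cube of fixed dimension $d$. Approximation of monotone functions was studied in high dimension by Kunsch (2019), and for general weights on an interval by Gaillard et al.\ (2023). In survey sampling, Aronow and Lopatto (2026) found the minimax unbiased strategy, among conventional designs, when each outcome has its own known bounds.

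Sampling where the outcome is still uncertain is also an old idea in active learning (Cohn et al., 1994; Freund et al., 1997), and Bousquet (2012) applied it to monotone computer codes. To our knowledge, however, neither the optimal sample size nor a near-optimal strategy for \eqref{eq:theta} has been known for a general order with general weights.

\paragraph{Contributions}
We prove that myopic active sampling, applied to prediction residuals, is minimax optimal up to a factor $O(\log^2(1/\delta))$ in sample size for every class closed under minimum and maximum. The factor does not depend on the population size, the dimension, the order or the weights. The optimal sample size is characterized, to the same accuracy, by a combinatorial width. We also prove an oracle inequality that holds for all bounded populations, and a local optimality result for an explicit surrogate.

The proof turns any uncertainty that active sampling fails to remove into a lower bound for all strategies. It uses random unions of intersections as in Talagrand (1996), and isolation at logarithmically many densities as in Valiant and Vazirani (1986). Forming bumps from the points covered exactly once is related to the Voronoi construction of Dereich et al.\ (2006) and to the incomparable sets of Fox and Pham (2024).

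\paragraph{Outline}
Section \ref{sec:example} describes a motivating example. The population classes and the lower bound are given in Section \ref{sec:sampling}, and the algorithm and main results in Section \ref{sec:active}. Sharpness is examined in Section \ref{sec:sharp}, and Section \ref{sec:application} returns to the example. Proofs are collected in Appendix \ref{app}.

\section{Motivating example}\label{sec:example}

In the application of Imberg et al.\ (2022), a scenario consists of a reconstructed rear-end crash, an off-road glance duration and a maximal deceleration. One outcome is whether the simulated driver crashes. It is natural to expect that a crash persists if the glance is made longer or the braking weaker. This defines a partial order on the scenarios, in which scenarios from different reconstructed crashes are incomparable. A single run may then settle the outcomes of many scenarios.

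Rates for a uniformly weighted cube of fixed dimension say little about problems of this kind. The weights are empirical, the inputs may be dependent, and the number of inputs may be large. Monotonicity may also fail for some scenarios. We therefore seek guarantees that hold for every order and all weights, and that survive violations of the order.

\section{Finite population sampling under order constraints}\label{sec:sampling}

Population classes and sampling strategies are defined in Section \ref{sec:classes}. A lower bound for all strategies follows in Section \ref{sec:lower}.

\subsection{Population classes and scope of inference}\label{sec:classes}

A population is a vector $y\in[0,1]^N$. We write $\|y\|=\sum_ip_i|y_i|$ and $\dist(y,\F)=\inf_{y'\in\F}\|y-y'\|$. A non-empty class $\F\subset[0,1]^N$ is a \emph{lattice} if it contains the coordinatewise minimum $y\wedge y'$ and maximum $y\vee y'$ of any two of its members.

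Any consistent system of constraints $y_i\le\varphi_{ij}(y_j)$ with non-decreasing functions $\varphi_{ij}$ defines a lattice, as does any restriction on the values of individual outcomes. Lattices thus cover monotonicity in any partial order, binary and ordinal outcomes, one- and two-sided Lipschitz conditions, and all combinations of these. They need not be convex or symmetric.

A \emph{strategy} of size $n$ evaluates at most $n$ units and returns an estimate $\hat\theta$. Both the choice of units and the estimate may depend on earlier outcomes and on external randomization. Its mean squared error at a fixed population is $\MSE(y)=\E[(\hat\theta-\theta(y))^2]$. The \emph{minimax sample size} $n^*(\F,\delta)$ is the smallest size of a strategy with $\MSE(y)\le\delta^2$ for all $y\in\F$. Unbiasedness is not required.

\subsection{A lower bound for all strategies}\label{sec:lower}

A \emph{cube} in a class $\F$ consists of a population $b$ and non-negative vectors $g_1,\dots,g_m$ with disjoint supports, such that $b+\sum_{j\in J}g_j\in\F$ for every $J\subset\{1,\dots,m\}$. We call the $g_j$ bumps and order them so that $\theta(g_1)\ge\dots\ge\theta(g_m)$. The \emph{width} of $\F$ at precision $\delta$ is
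\[
\kappa(\F,\delta)=\min\Bigl\{k\in\{0,1,\dots\}:\ \sum_{j>k}\theta(g_j)^2\le4\delta^2\text{ for every cube in }\F\Bigr\}.
\]
The following is the classical bound of Bakhvalov (1959) in our notation.

\begin{proposition}[Lower bound]\label{prop:lower}
For every class $\F$ and every $\delta>0$, we have $n^*(\F,\delta)\ge\kappa(\F,\delta)$.
\end{proposition}

A proof is included in Appendix \ref{app:lower}.

\section{Active sampling}\label{sec:active}

The algorithm is given in Section \ref{sec:algorithm} and its optimality in Section \ref{sec:optimality}. Section \ref{sec:envelope} treats a surrogate that needs no prior, and Section \ref{sec:size} gives the resulting sample sizes. Throughout, $0<\delta\le1/2$ and $L=\log(e/\delta)$.

\subsection{Active sampling algorithm}\label{sec:algorithm}

The surrogate sees the outcomes rounded to $\tilde y_i=\lfloor My_i\rfloor/M$, where $M$ is a large integer. Binary outcomes are unaffected by the rounding.

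\paragraph{Algorithm 1}
Fix a batch size $B$ and a number of iterations $2K$, and let $n=2KB$. For $t=1,\dots,2K$:
\begin{enumerate}
\item \textbf{Learning}: From the rounded outcomes seen so far, compute a prediction $\hat y_i\in[0,1]$ and an uncertainty $s_i\ge0$ for every unit. Let $U_t=\sum_ip_is_i$.
\item \textbf{Optimization}: Set $\pi_i=\frac12p_i+\frac12p_is_i/U_t$, or $\pi_i=p_i$ if $U_t=0$.
\item \textbf{Sampling}: Draw units $i_1,\dots,i_B$ independently from $\pi$ and evaluate them.
\item \textbf{Estimation}: Let $\hat\theta_t=\theta(\hat y)+B^{-1}\sum_{j=1}^Bp_{i_j}(y_{i_j}-\hat y_{i_j})/\pi_{i_j}$.
\end{enumerate}
The output is $\hat\theta=K^{-1}\sum_{t>K}\hat\theta_t$.

\medskip
Given the past, $\hat\theta_t$ has mean $\theta(y)$ and variance at most $2/B$. Hence, for every surrogate and every $y\in[0,1]^N$, the estimator is design-unbiased and $\MSE(y)\le4/n$. Since the $\hat\theta_t$ are uncorrelated, $\sum_{t>K}(\hat\theta_t-\hat\theta)^2/\{K(K-1)\}$ is an unbiased variance estimator when $K\ge2$.

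The \emph{Bayesian surrogate} starts from a prior $\nu$ on $[0,1]^N$. With $q_{i\ell}$ the posterior probability that $y_i\ge\ell/M$, it sets
\begin{equation}\label{eq:bayes}
\hat y_i=\frac1M\sum_{\ell=1}^Mq_{i\ell},\qquad s_i=\frac1M\sum_{\ell=1}^M\sqrt{q_{i\ell}(1-q_{i\ell})}.
\end{equation}
If the data contradict a surrogate, we set $\hat y_i=1/2$ and $s_i=0$ for all $i$.

For binary outcomes, $s_i$ is the posterior standard deviation. Sampling in proportion to $p_is_i$ is then the scheme of Imberg et al.\ (2022, Proposition 2), applied to the residuals. For other outcomes, $s_i$ is an upper bound on the posterior standard deviation of $\tilde y_i$. The remaining changes to their algorithm are the defensive component $p_i/2$ (Hesterberg, 1995) and a fixed number of iterations, of which the first half serve only for learning.

\subsection{Optimality among all adaptive strategies}\label{sec:optimality}

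Our main result shows that this rule, which never looks ahead, nearly attains the lower bound.

\begin{theorem}[Optimality of active sampling]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\F$ be a lattice and $k=\kappa(\F,\delta)+1$. Run Algorithm 1 with the Bayesian surrogate, $M\ge\delta^{-2}$ and $K\ge CL$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $n\ge CL^2k$. For every prior $\nu$ on $\F$, we have $\E_\nu[\MSE(y)]\le\delta^2$. Moreover, there is a prior for which
\[
\MSE(y)\le\delta^2\quad\text{for all }y\in\F .
\]
\item Suppose that $n\ge CL^3k$. For every prior $\nu$ on $[0,1]^N$, we have
\[
\E_\nu[\MSE(y)]\le\delta^2+\frac Cn\,\E_\nu[\dist(y,\F)].
\]
Moreover, there is a prior for which
\[
\MSE(y)\le\delta^2+\frac Cn\,\dist(y,\F)\quad\text{for all }y\in[0,1]^N .
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendices \ref{app:lemmas} and \ref{app:main}. The surrogate \eqref{eq:bayes} makes no reference to $\F$. The first bound in (b) therefore holds simultaneously for all lattices that meet the condition on $n$. Thus active sampling exploits any order that holds approximately under the prior, without being told which order it is.

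The idea of the proof is as follows. Call an outcome isolated if little sampling probability falls on units that are strongly informative about it. If most of the uncertainty lies in outcomes that are not isolated, one sufficiently large batch reduces the expected total uncertainty by a constant factor. Otherwise, minima of independent posterior draws cut the isolated outcomes into many small pieces. The lattice property assembles these pieces into a cube, and that cube is hard for every strategy.

\subsection{A surrogate without a prior}\label{sec:envelope}

The priors that give the uniform bounds in Theorem \ref{thm:main} come from a fixed point argument. We now give an explicit alternative. Let $\F_t$ be the set of members of $\F$ that agree, after rounding, with the outcomes seen before iteration $t$. Let $y_i^-$ and $y_i^+$ be the smallest and largest rounded values of unit $i$ in $\F_t$. The \emph{envelope surrogate} is
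\[
\hat y_i=(y_i^-+y_i^+)/2,\qquad s_i=y_i^+-y_i^- .
\]
For the class of monotone responses, $y_i^-$ is the largest rounded outcome observed at or below $i$, or $0$ if there is none. The value $y_i^+$ is found in the same way from above. The whole algorithm then needs $O(nN)$ order comparisons.

Write $\F(y,R)=\{y'\in\F:\|y'-y\|\le R\}$ and $L_N=\log(eN/\delta)$.

\begin{theorem}[Local optimality]\label{thm:local}
There is an absolute constant $C$ with the following property. Let $\F$ be a lattice, $y\in\F$, and $k\ge1$ an integer such that
\begin{equation}\label{eq:local}
\kappa\bigl(\F(y,CL_Nr\sqrt k),\,r\bigr)<k\quad\text{for all }r\ge\delta .
\end{equation}
Then Algorithm 1 with the envelope surrogate, $M=\lceil\delta^{-2}\rceil$, $K\ge CL$ and $n\ge CL_N^2k$ satisfies $\MSE(y)\le\delta^2$.
\end{theorem}

This is proved in Appendix \ref{app:local}. Condition \eqref{eq:local} always holds for $k=\kappa(\F,\delta)+1$, so the envelope surrogate is minimax optimal up to a factor $O(L_N^2)$.

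The theorem also compares the algorithm with strategies tailored to $y$. Suppose that the algorithm misses the precision $\delta$ at $y$ although $n\ge CL_N^2k$. By Proposition \ref{prop:lower}, there is then an $r\ge\delta$ such that every strategy of size less than $k$ has root mean squared error above $r$ somewhere in $\F(y,CL_Nr\sqrt k)$.

\subsection{Sample size requirements}\label{sec:size}

Combine Proposition \ref{prop:lower} with Theorem \ref{thm:main}(a), taking $K=\lceil CL\rceil$ and $B=\lceil Lk\rceil$.

\begin{corollary}[Minimax sample size]\label{cor}
There is an absolute constant $C$ such that, for every lattice and all weights,
\[
\kappa(\F,\delta)\le n^*(\F,\delta)\le C\log^2(e/\delta)\,\{\kappa(\F,\delta)+1\}.
\]
The upper bound is attained by design-unbiased active sampling with $O(\log(e/\delta))$ iterations.
\end{corollary}

\section{Sharpness of the bounds}\label{sec:sharp}

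We next show that the penalty for violating the constraints and the factor $L^2$ in Theorem \ref{thm:main}(a) both have the right order.

\begin{proposition}[Misspecification]\label{prop:misspec}
Let $p_i=1/N$, $N\ge4n$ and $0<\eta\le1/2$. For every non-empty class $\F$ there is a prior $\nu$ with $\E_\nu[\dist(y,\F)]\le\eta$ such that every strategy of size $n$ has $\E_\nu[\MSE(y)]\ge\eta/(512n)$.
\end{proposition}

\begin{proposition}[Logarithmic factor]\label{prop:sharp}
Let the scenarios be the points of $\{0,1\}^d$, where $d\ge2^{1+\delta^{-2}}$. Give them the weights $\int_0^1P_u\,du$, where $P_u$ is the law of $d$ independent Bernoulli$(u)$ variables. Let $\F$ be the class of monotone binary responses. Then $\kappa(\F,\delta)+1=O(\delta^{-2}L^{-2})$. On the other hand, Algorithm 1 needs $n\ge\delta^{-2}/36$ to achieve $\MSE\le\delta^2$ on $\F$, whatever rule it uses to compute predictions and positive sampling probabilities from the data.
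\end{proposition}

For proofs, see Appendices \ref{app:lower} and \ref{app:sharp}. The last claim uses only the $d$ coordinate functions, which all have mean $1/2$. On that smaller class $n^*=0$, so Theorem \ref{thm:main} fails for general classes.

\section{Application}\label{sec:application}

For monotone binary responses, such as the crash indicator of Section \ref{sec:example}, the width has a direct meaning. Call sets of scenarios \emph{mutually incomparable} if no element of one is comparable to an element of another. The supports of the bumps of a cube are mutually incomparable. Conversely, given such sets, take their upward closures and let $b$ indicate the scenarios that lie in at least two closures. The scenarios that lie in only one closure form bumps containing the given sets.

Hence $\kappa(\F,\delta)$ is the smallest $k$ such that, in every mutually incomparable family, the squared weights of all but the $k$ heaviest sets sum to at most $4\delta^2$. By Corollary \ref{cor}, such families are the only obstacle to estimating a crash probability quickly, up to the logarithmic factor.

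The crash avoidance rate is $1-\theta_1/\theta_0$. Here $\theta_0>0$ is the probability of a baseline crash, and $\theta_1$ is the probability of a crash both with and without the safety system. If both crash indicators are monotone, so is their minimum. Estimate each mean to precision $\delta$, and let $\hat\varrho$ minimize $|\hat\theta_1-\varrho\hat\theta_0|$ over $\varrho\in[0,1]$. The triangle inequality gives
\[
\theta_0\,|\hat\varrho-\theta_1/\theta_0|\le2|\hat\theta_0-\theta_0|+2|\hat\theta_1-\theta_1| .
\]
The rate is therefore estimated with root mean squared error at most $4\delta/\theta_0$. We do not claim optimality for the ratio itself.

\section{Discussion}

On a lattice, planning ahead, using another design and accepting bias can together save at most a factor $O(L^2)$ in worst-case sample size over myopic active sampling with a suitable prior. Adaptation itself can save a power of $1/\delta$, as the results of Novak (1992) show. The gain from adaptation is thus captured, up to logarithms, by sampling according to uncertainty.

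Imberg et al.\ (2022) argued that estimating a mean needs only a coarse picture of the response surface. Our proof shows that such a picture is also necessary. By \eqref{eq:uniform} below and the Cauchy--Schwarz inequality, the prior of Theorem \ref{thm:main}(a) gives predictions whose error $\E\|\hat y-y\|$, averaged over the last $K$ iterations, is $O(L\delta\sqrt k)$. So if any strategy estimates the mean to precision $\delta$ with $m\ge1$ runs, the entire surface can be learned to accuracy $O(L\delta\sqrt m)$ with $O(L^2m)$ runs.

The results have limitations. Our constants are far too large for practical sample size calculations. The guarantees concern exact posteriors and envelopes, and we have not analyzed surrogates such as random forests. Proposition \ref{prop:sharp} shows that $L^2$ is sharp relative to $\kappa$, but the best factor relative to $n^*$ may be smaller. We also do not know whether the third logarithm in Theorem \ref{thm:main}(b) is needed, or whether a computationally efficient surrogate can avoid the dependence on $N$ in Theorem \ref{thm:local}. Convexity and higher-order smoothness do not define lattices and are not covered.

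\section{Conclusion}

Under monotonicity or any other lattice constraint, the number of simulations needed to estimate a weighted mean is determined by a combinatorial width, up to a squared logarithm of the precision. Active sampling attains this number with logarithmically many model updates. It remains design-unbiased when the constraints fail, and with one further logarithmic factor its variance grows with the size of the violation at the optimal rate.

\section*{References}
\begin{description}\small
\item Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\item Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{J. Complexity} 31 (2015), 502--516.
\item Basak, S., Bect, J. and Vazquez, E. (2022). Integration of bounded monotone functions: Revisiting the nonsequential case, with a focus on unbiased Monte Carlo (randomized) methods. arXiv:2203.00423.
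\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bousquet, N. (2012). Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. \emph{Ann. Fac. Sci. Toulouse Math.} 21. arXiv:1012.1042.
\item Cohn, D., Atlas, L. and Ladner, R. (1994). Improving generalization with active learning. \emph{Machine Learning} 15, 201--221.
\item Dereich, S., M\"uller-Gronbach, T. and Ritter, K. (2006). Infinite-dimensional quadrature and quantization. arXiv:math/0601240.
\item Fox, J. and Pham, H. T. (2024). A multipartite analogue of Dilworth's theorem. arXiv:2401.00827.
\item Freund, Y., Seung, H. S., Shamir, E. and Tishby, N. (1997). Selective sampling using the query by committee algorithm. \emph{Machine Learning} 28, 133--168.
\item Gaillard, P., Gerchinovitz, S. and de Montbrun, \'E. (2023). Adaptive approximation of monotone functions. arXiv:2309.07530.
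\item Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics} 37, 185--194.
\item Imberg, H., Yang, X., Flannagan, C. and B\"argman, J. (2022). Active sampling: A machine-learning-assisted framework for finite population inference with optimal subsamples. arXiv:2212.10024.
\item Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.} 14, 132--137.
\item Kunsch, R. J. (2019). The difficulty of Monte Carlo approximation of multivariate monotone functions. \emph{J. Approx. Theory} 241. arXiv:1803.00099.
\item Novak, E. (1992). Quadrature formulas for monotone functions. \emph{Proc. Amer. Math. Soc.} 115, 59--68.
\item Papageorgiou, A. (1993). Integration of monotone functions of several variables. \emph{J. Complexity} 9, 252--268.
\item Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258.
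\item Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 85--93.
\item Wu, S., Nair, Y., Maechler, A. and Cand\`es, E. J. (2026). Pro-active inference. arXiv:2610.34681.
\item Zrnic, T. and Cand\`es, E. J. (2024). Active statistical inference. \emph{Proc. 41st International Conference on Machine Learning}.
\end{description}

\appendix
\section{Additional theoretical results and proofs}\label{app}

The symbols $c,C_0,C_1,\dots$ denote positive absolute constants, and all constants in $O(\cdot)$ are absolute. For $S\subset\{0,1\}^d$, let $I_u(S)$ be the expected number, under $P_u$, of coordinates whose flip changes membership in $S$. Three standard results will be needed.
\begin{enumerate}[label=\roman*)]
\item \textbf{KKM lemma} (Knaster et al., 1929): Let $V$ be finite, and let $D_v$, $v\in V$, be closed sets of probability distributions on $V$. If every distribution $\nu$ lies in $D_v$ for some $v$ with $\nu(v)>0$, then the sets $D_v$ have a common element.
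\item \textbf{Margulis--Russo formula}: For every $S$, we have $|\frac{d}{du}P_u(S)|\le I_u(S)$. If $S$ is increasing, then $\frac{d}{du}P_u(S)=I_u(S)$.
\item \textbf{Subadditivity of entropy}, applied to an indicator: $P_u(S)\log\{1/P_u(S)\}\le I_u(S)$.
\end{enumerate}
The last two are used only for Proposition \ref{prop:sharp}; see Boucheron et al.\ (2013, Chapters 4 and 9).

\subsection{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Given a cube, let $y=b+\sum_j\xi_jg_j$ with independent Bernoulli$(\beta)$ variables $\xi_j$. An evaluation reveals at most one of the $\xi_j$. Given the data and the randomization, the others are still independent Bernoulli$(\beta)$. The average mean squared error of a strategy of size $n$ is at least the expected posterior variance of $\theta(y)$, and hence at least
\begin{equation}\label{eq:cube}
\beta(1-\beta)\sum_{j>n}\theta(g_j)^2 .
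\end{equation}
The claim follows with $\beta=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:misspec}]
Fix $b\in\F$. At least half of its coordinates can be moved by $1/2$ in a common direction without leaving $[0,1]$. Form $2n$ disjoint groups of $\lfloor N/(4n)\rfloor$ such coordinates, and move each group independently with probability $\eta$. Moving a group changes $\theta$ by an amount between $1/(16n)$ and $1/(8n)$. Hence $\E\|y-b\|\le\eta/4$, and the argument for \eqref{eq:cube} gives the lower bound $\eta(1-\eta)n/(16n)^2\ge\eta/(512n)$.
\end{proof}

\subsection{From uncertainty to cubes}\label{app:lemmas}

Fix a lattice $\F$ and $M\ge\delta^{-2}$, and put
\[
k=\kappa(\F,\delta)+1,\qquad a=2\delta/\sqrt k,\qquad T=\lceil20L\rceil .
\]
In any cube $\sum_j\theta(g_j)\le1$, so $\sum_{j>m}\theta(g_j)^2\le1/(m+1)$ for all $m$. It follows that $k\le\delta^{-2}$, and therefore $0.9^T\le\delta^2\le a$.

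We represent rounded populations as sets. Let $Z=\{1,\dots,N\}\times\{1,\dots,M\}$, with the probability measure $w(i,\ell)=p_i/M$, and let
\[
A(y)=\{(i,\ell)\in Z:y_i\ge\ell/M\},\qquad\mathcal A=\{A(y):y\in\F\}.
\]
The family $\mathcal A$ is closed under unions and intersections. Let $\mathcal C$ be either $\mathcal A$ or the family of complements of its members. For a random subset $A$ of $Z$ we write
\[
q(z)=P(z\in A),\qquad\rho(z'|z)=P(z'\in A\mid z\in A).
\]

We state four lemmas and then prove them. The first two use only that $\kappa(\F,\delta)<k$ and $M\ge1/\delta$.

\begin{lemma}\label{lem:exclusive}
Let $A_1,\dots,A_m\in\mathcal C$, with repetitions allowed, and let $E_j=A_j\setminus\bigcup_{l\ne j}A_l$. For every $x\ge a$,
\[
\sum_j\min\{w(E_j),x\}\le5kx .
\]
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $x\ge a$ and let $\mu\le w$ be a measure on $Z$. Let $Q$ be a finite measure on $\{A\in\mathcal C:\mu(A)\le x\}$, and put $f(z)=Q\{A:z\in A\}$. Suppose that $f$ is positive on a set $J$ and varies there by a factor of at most $e^\Lambda$, where $\Lambda\ge1$. Then $\mu(J)\le56\Lambda kx$.
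\end{lemma}

\begin{lemma}\label{lem:band}
Let $A$ be a random member of $\mathcal C$ and let $x\ge a$. Suppose that $q$ is positive on $J$ and varies there by a factor of at most $3$. If
\[
w\{z'\in J:\rho(z'|z)\ge0.9\}\le x\quad\text{for every }z\in J,
\]
then $w(J)=O(Lkx)$.
\end{lemma}

For the fourth lemma, let $A$ be any random subset of $Z$. Define
\[
s(z)=\sqrt{q(z)\{1-q(z)\}},\qquad\mu(z)=w(z)s(z),\qquad W=\{z:0<q(z)\le1/2\}.
\]
A \emph{witness} of $z\in W$ is a point $z'\in W$ with $\rho(z'|z)\ge0.8$. Let $I_x$ be the set of $z\in W$ whose witnesses have total $\mu$-measure at most $x$.

\begin{lemma}\label{lem:isolated}
\begin{enumerate}[label=(\alph*)]
\item If $A\in\mathcal C$ almost surely and $x\ge a$, then $\mu(I_x)\le C_0Lkx$.
\item Let $A'$ be a random member of $\mathcal C$ on the same probability space as $A$, and let $\eta=\E[w(A\triangle A')]$. Then, for every $x>0$,
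\[
\mu(I_x)\le C_0\bigl(L^2kx+Lka+\sqrt\eta\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:exclusive}]
The claim is trivial for $m\le1$. Let $m\ge2$ and suppose first that $A_j=A(v^j)$ with $v^j\in\F$. The coordinatewise second largest value $b=\bigvee_{j<l}(v^j\wedge v^l)$ belongs to $\F$. At each unit at most one $v^j$ exceeds $b$, so the vectors $g_j=(v^j-b)_+$ have disjoint supports. They form a cube, since
\[
b+\sum_{j\in J}g_j=b\vee\bigvee_{j\in J}v^j\in\F .
\]

We claim that $\sum_j\min\{\theta(g_j),x\}<4kx$. Otherwise the bumps could be collected greedily into $2k$ disjoint groups, in each of which the terms $\min\{\theta(g_j),x\}$ sum to a value in $[x,2x)$. Adding the bumps within each group gives a cube with $2k$ bumps, each with $\theta$-value at least $x$. After the $k-1$ largest are removed, the sum of squares is at least $(k+1)a^2>4\delta^2$. This contradicts $\kappa(\F,\delta)<k$.

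If $(i,\ell)\in E_j$, then $b_i<\ell/M\le v^j_i$. Hence $w(E_j)\le\theta(g_j)+M^{-1}\sum_{i\in\mathrm{supp}\,g_j}p_i$. The last terms sum over $j$ to at most $1/M\le kx$, which proves the lemma for $\mathcal C=\mathcal A$.

If $A_j=Z\setminus A(v^j)$, let $b=\bigwedge_{j<l}(v^j\vee v^l)$ and $g_j=(b-v^j)_+$. These bumps form a cube with base $b-\sum_jg_j$, and $(i,\ell)\in E_j$ implies $v^j_i<\ell/M\le b_i$. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
For $\lambda>0$, let $A_1,\dots,A_m$ be a Poisson sample with intensity $\lambda Q$. A point $z$ lies in exactly one of these sets with probability $\lambda f(z)e^{-\lambda f(z)}$. Since $\mu(E_j)\le\min\{w(E_j),x\}$, Lemma \ref{lem:exclusive} gives
\[
\sum_z\mu(z)\,\lambda f(z)e^{-\lambda f(z)}=\E\sum_j\mu(E_j)\le5kx .
\]
For $1\le v\le e$ we have $ve^{-v}\ge e^{1-e}>5/28$. Thus $\mu\{z:1\le\lambda f(z)\le e\}\le28kx$ for every $\lambda$. The set $J$ is covered by $\lceil\Lambda\rceil\le2\Lambda$ sets of this form.
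\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:band}]
Let $G\in\mathcal C$ be the intersection of $T$ independent copies of $A$. For $z\in J$ we have $P(z\in G)=q(z)^T$ and
\[
\E[w(G\cap J)\mid z\in G]=\sum_{z'\in J}w(z')\rho(z'|z)^T\le x+0.9^T\le2x .
\]
Let $Q$ be the law of $G$ restricted, without renormalization, to the event $w(G\cap J)\le4x$. By Markov's inequality, $q(z)^T/2\le f(z)\le q(z)^T$ on $J$. So $f$ varies on $J$ by a factor of at most $2\cdot3^T$. Now apply Lemma \ref{lem:cover} to the restriction of $w$ to $J$, with $4x$ in place of $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:isolated}]
(a) Write $I=I_x$, and write $z\Rightarrow z'$ if $\rho(z'|z)\ge0.9$. Split $I$ into
\[
I'=\bigl\{z\in I:\mu\{z_0\in I:z_0\Rightarrow z\}\ge x^2\bigr\}\quad\text{and}\quad I''=I\setminus I' .
\]

We first bound $\mu(I')$. For $z_0\in I$, let $G_{z_0}$ be the intersection of $T$ independent draws from the law of $A$ given $z_0\in A$. Suppose that $z_0\Rightarrow z$. Then $P(z\in G_{z_0})\ge0.9^T$. Given this event, a point of $I$ that is not a witness of $z_0$ lies in $G_{z_0}$ with probability at most $(0.8/0.9)^T\le0.9^T\le x$. The witnesses of $z_0$ have $\mu$-measure at most $x$, so
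\[
\E[\mu(G_{z_0}\cap I)\mid z\in G_{z_0}]\le2x .
\]
Let $Q$ be the measure $\sum_{z_0\in I}\mu(z_0)\,\mathrm{Law}(G_{z_0})$, restricted to sets $G$ with $\mu(G\cap I)\le4x$. By Markov's inequality,
\[
\tfrac12\,x^2\,0.9^T\le f(z)\le1\quad\text{for }z\in I' .
\]
Since $x\ge\delta^2$, Lemma \ref{lem:cover} applies to the restriction of $\mu$ to $I$ with $\Lambda=O(L)$. It gives $\mu(I')=O(Lkx)$.

Next, let $D$ be the set of $z\in I''$ with $w\{z'\in I'':z\Rightarrow z'\}>x$. Exchanging the order of summation,
\[
x\,\mu(D)\le\sum_{z'\in I''}w(z')\,\mu\{z\in I:z\Rightarrow z'\}\le x^2 ,
\]
so $\mu(D)\le x$. For $j\ge1$, let $J_j$ be the part of $I''\setminus D$ on which $2^{-j-1}<q\le2^{-j}$. Lemma \ref{lem:band} gives $w(J_j)=O(Lkx)$. Since $\mu(J_j)\le2^{-j/2}w(J_j)$, summing over $j$ proves (a).

(b) Let $\varepsilon(z)=P(z\in A\triangle A')$, so that $\sum_zw(z)\varepsilon(z)=\eta$. The points with $q(z)\le\delta^2$ have $\mu$-measure at most $\delta\le ka$. The points with $\varepsilon(z)>q(z)/100$ have $\mu$-measure at most $10\sum_zw(z)\sqrt{\varepsilon(z)}\le10\sqrt\eta$. Divide the remaining points of $I_x$ into $O(L)$ sets $J_j$ on which $q_j/2<q\le q_j$, where $q_j=2^{-j}$.

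On $J_j$, the probability $P(z\in A')$ is within one percent of $q(z)$. It is therefore positive and varies by a factor of less than $3$. If $z,z'\in J_j$ and $P(z'\in A'\mid z\in A')\ge0.9$, then
\[
P(z\in A,\,z'\in A)\ge0.9\cdot0.99\,q(z)-\varepsilon(z)-\varepsilon(z')\ge(0.891-0.03)\,q(z),
\]
so $z'$ is a witness of $z$. As $s\ge\sqrt{q_j}/2$ on $J_j$, the set of such $z'$ has $w$-measure at most $2x/\sqrt{q_j}$. Apply Lemma \ref{lem:band} to $A'$, with $a+2x/\sqrt{q_j}$ in place of $x$. This yields
\[
\mu(J_j)\le\sqrt{q_j}\,w(J_j)=O\bigl(Lk(a\sqrt{q_j}+x)\bigr).
\]
Summing over the $O(L)$ values of $j$ proves (b).
\end{proof}

\subsection{Optimality of the Bayesian surrogate}\label{app:main}

Both surrogates use only rounded outcomes. The quantity
\[
R(\tilde y)=\frac1K\sum_{t>K}\E\Bigl[\sum_i\frac{p_i^2(\tilde y_i-\hat y_i)^2}{\pi_i}\Bigr],
\]
where $\hat y$ and $\pi$ are those of iteration $t$, therefore depends on $y$ only through $\tilde y$. The errors $\hat\theta_t-\theta(y)$ are martingale differences. Using $|y_i-\tilde y_i|\le1/M$ and $\pi_i\ge p_i/2$, we obtain
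\begin{equation}\label{eq:mse}
\MSE(y)\le\{4R(\tilde y)+8M^{-2}\}/n .
\end{equation}
Let $\Delta(\tilde y)=\min_{A'\in\mathcal A}w(A(y)\triangle A')$. Then $\Delta(\tilde y)\le\dist(y,\F)+1/M$, and $\Delta(\tilde y)=0$ for $y\in\F$.

\begin{lemma}\label{lem:risk}
If $C$ is large enough, then in both parts of Theorem \ref{thm:main} every admitted prior $\nu$ satisfies
\[
\E_\nu[R(\tilde y)]\le C_1\bigl\{L^2\delta^2k+\E_\nu[\Delta(\tilde y)]\bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:risk}]
Draw $y$ from $\nu$. Let $\E_t$ denote expectation given the units drawn and the rounded outcomes seen before iteration $t$. Given this information, the next batch is independent of $y$, and the conditional law of $y$ is the posterior used in \eqref{eq:bayes}. Define $q$, $s=s_t$ and $\mu$ from the posterior law of $A=A(y)$. Then $U_t=\mu(Z)$. Put $\eta_t=\E_t[\Delta(\tilde y)]$, which is a martingale.

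\emph{Step 1: reduction to $U_t$.} By Minkowski's inequality, the posterior variance of $\tilde y_i$ is at most $s_i^2$. Since $\pi_i\ge p_is_i/(2U_t)$ when $U_t>0$,
\begin{equation}\label{eq:RU}
\E_\nu[R(\tilde y)]\le2\max_{t>K}\E[U_t^2].
\end{equation}
Posterior probabilities are martingales and $q(1-q)$ is concave, so $\E_t[s_{t+1}(z)^2]\le s_t(z)^2$ for all $z$. It follows that $\E_t[s_{t+1}(z)]\le s_t(z)$. By Minkowski's inequality, it also follows that $U_t^2$ is a supermartingale.

\emph{Step 2: the effect of a witness.} Let $z'$ be a witness of $z$. Put $\alpha=\rho(z'|z)\ge0.8$ and $\beta=P(z'\in A\mid z\notin A)$. Since $q(z')\le1/2$ is an average of $\alpha$ and $\beta$, we have $\beta\le1/2$. If we learn only whether $z'\in A$, Bayes' rule shows that the expected new value of $s(z)$ is
\[
s(z)\bigl\{\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\bigr\}\le s(z)\bigl(\sqrt{0.4}+\sqrt{0.1}\bigr)\le0.95\,s(z).
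\]
As $\sqrt{q(1-q)}$ is concave, further observations cannot increase this expectation.

\emph{Step 3: contraction.} Put $j=1$ in part (a) of the theorem and $j=2$ in part (b). Suppose that
\[
U_t>u_t:=8C_0\bigl(Lka+\sqrt{\eta_t}\bigr).
\]
Passing to complements leaves $\mu$ unchanged, so we may assume that $\mu(W)\ge U_t/2$. Let $x=U_t/(8C_0L^jk)$. In part (a) we have $x\ge a$ and use Lemma \ref{lem:isolated}(a). In part (b) we use Lemma \ref{lem:isolated}(b), with $A'$ a member of $\mathcal C$ nearest to $A$. In both cases $\mu(I_x)\le U_t/4$, and hence $\mu(W\setminus I_x)\ge U_t/4$.

Fix $z\in W\setminus I_x$ and consider the units $i$ for which some $(i,\ell)$ is a witness of $z$. Since $p_is_i=\sum_\ell\mu(i,\ell)$, these units have total sampling probability at least $x/(2U_t)$. The batch contains one of them with probability at least $\frac12\min\{1,Bx/(2U_t)\}$. Condition on the batch, apply Step 2 and sum over $z$. This gives
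\begin{equation}\label{eq:contract}
\E_t[U_{t+1}]\le(1-\gamma)U_t,\qquad\gamma=c\min\{1,B/(L^jk)\}.
\end{equation}

\emph{Step 4: stopping.} Since $K\ge CL$ and $2KB\ge CL^{j+1}k$, we have $\gamma K\ge2L$ when $C$ is large. Let $\tau$ be the first $t$ with $U_t\le u_t$, and let $\sigma=\min(\tau,K+1)$. Iterating \eqref{eq:contract} and using $U_t\le1$,
\[
\E[U_{K+1}^2\mathbf 1\{\tau>K\}]\le\E[U_{K+1}\mathbf 1\{\tau>K\}]\le(1-\gamma)^K\le\delta^2 .
\]
For $t>K$, optional stopping for $U_t^2$ and for $\eta_t$ now gives
\[
\E[U_t^2]\le\E[U_\sigma^2]\le\E[u_\sigma^2]+\delta^2\le128C_0^2\bigl\{4L^2\delta^2k+\E_\nu[\Delta(\tilde y)]\bigr\}+\delta^2 .
\]
Together with \eqref{eq:RU}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:mse}, Lemma \ref{lem:risk} and $1/M\le\delta^2$,
\[
\E_\nu[\MSE(y)]\le C_2\bigl\{L^2\delta^2k+\E_\nu[\dist(y,\F)]\bigr\}/n .
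\]
This gives both bounds on the average error once $C\ge C_2$.

For the uniform bounds, let $V$ be the finite set of roundings of members of $\F$ in part (a), and of members of $[0,1]^N$ in part (b). A distribution on $V$ defines an admitted prior by a choice of representatives. Write $R(\nu,v)$ for $R(v)$ under the prior $\nu$, and put $\psi(v)=C_1\{L^2\delta^2k+\Delta(v)\}$.

If $\nu$ has full support on $V$, then $U_t=0$ exactly when a single element of $V$ agrees with the data. This condition does not depend on $\nu$. There are finitely many histories, so $R(\nu,v)$ is continuous on the set of priors with full support.

For any distribution $\nu$ on $V$, let $\nu^\epsilon$ be the mixture that gives weight $1-\epsilon$ to $\nu$ and weight $\epsilon$ to the uniform distribution. Lemma \ref{lem:risk} applied to $\nu^\epsilon$, together with $R\ge0$, shows that
\[
\sum_v\nu(v)\{R(\nu^\epsilon,v)-\psi(v)\}\le\frac{\epsilon}{1-\epsilon}\max_v\psi(v)\le\delta^2
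\]
for a sufficiently small $\epsilon>0$ that does not depend on $\nu$. The closed sets $D_v=\{\nu:R(\nu^\epsilon,v)\le\psi(v)+\delta^2\}$ therefore satisfy the assumption of the KKM lemma. For a common element $\nu$,
\begin{equation}\label{eq:uniform}
R(\nu^\epsilon,v)\le C_1\{L^2\delta^2k+\Delta(v)\}+\delta^2\quad\text{for all }v\in V .
\end{equation}
Inserting this into \eqref{eq:mse} proves the uniform bounds for the prior $\nu^\epsilon$.
\end{proof}

\subsection{Optimality of the envelope surrogate}\label{app:local}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Here $y$ is fixed. Rounding commutes with minimum and maximum, so $\F_t$ is a lattice containing $y$. Let $\mathcal A_t=\{A(y'):y'\in\F_t\}$, and let $H_t$ be the set of points that lie in some but not all members of $\mathcal A_t$. Then $U_t=w(H_t)$, and this sequence is non-increasing. Since $|\tilde y_i-\hat y_i|\le s_i/2$, we have $R(\tilde y)\le\max_{t>K}\E[U_t^2]$.

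Let $C_3\ge1$ be a constant to be chosen. Suppose that $U_t>C_3L_N\delta\sqrt k$, and put
\[
r=U_t/(C_3L_N\sqrt k)>\delta,\qquad x=2r/\sqrt k .
\]
Every member of $\F_t$ is within distance $U_t+1/M\le2U_t$ of $y$. If $C\ge2C_3$, condition \eqref{eq:local} gives $\kappa(\F_t,r)<k$. So Lemmas \ref{lem:exclusive} and \ref{lem:cover} apply with $(\F_t,r,x)$ in place of $(\F,\delta,a)$.

Passing to complements if necessary, assume that $H=H_t\cap A(y)$ has $w(H)\ge U_t/2$. For $z'\in H$, let $G_{z'}$ be the smallest member of $\mathcal A_t$ that contains $z'$. Evaluating the unit of $z'$ shows that $z'\in A(y)$, and so removes all of $G_{z'}$ from $H_{t+1}$. Let
\[
I=\bigl\{z\in H:w\{z'\in H:z\in G_{z'}\}\le x\bigr\}.
\]
Exchanging the order of summation gives $\sum_{z'\in I}w(z')\,w(G_{z'}\cap I)\le x\,w(I)$. Hence $J=\{z'\in I:w(G_{z'}\cap I)\le2x\}$ satisfies $w(J)\ge w(I)/2$.

Let $Q$ be the sum of unit masses at the sets $G_{z'}$, $z'\in J$. Then $1\le f\le NM$ on $J$. Lemma \ref{lem:cover}, applied to the restriction of $w$ to $I$, gives
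\[
w(I)\le2w(J)=O(L_Nkx)=O(U_t/C_3).
\]
Choose $C_3$ so that $w(I)\le U_t/4$. Then $w(H\setminus I)\ge U_t/4$. Each point of $H\setminus I$ is removed by a single draw with probability at least $x/(2U_t)=1/(C_3L_Nk)$. Thus \eqref{eq:contract} holds with $\gamma=c\min\{1,B/(L_Nk)\}$.

Step 4 of the proof of Lemma \ref{lem:risk}, with the constant threshold $C_3L_N\delta\sqrt k$, now gives $\E[U_t^2]\le C_3^2L_N^2\delta^2k+\delta^2$ for $t>K$. The theorem follows from \eqref{eq:mse} when $C$ is large.
\end{proof}

\subsection{Sharpness of the logarithmic factor}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We first bound the width. A cube consists of an increasing set $S_0$ and mutually incomparable sets $S_1,\dots,S_m$ disjoint from it, such that $S^*=\bigcup_{j\ge0}S_j$ is increasing. No edge of $\{0,1\}^d$ joins two different sets among $S_1,\dots,S_m$. An edge leaving one of them therefore lies on the boundary of $S_0$ or of $S^*$. With $\iota_j=\int_0^1I_u(S_j)\,du$, the Margulis--Russo formula gives
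\[
\sum_{j\ge1}\iota_j\le\int_0^1\{I_u(S_0)+I_u(S^*)\}\,du\le2 .
\]
Let $\omega_j$ be the weight of $S_j$. The same formula gives $\max_uP_u(S_j)\le\omega_j+\iota_j$, and these bounds sum over $j\ge1$ to at most $3$.

Put $k=\lceil12\delta^{-2}L^{-2}\rceil$. Since $\delta^{-1}L^{-2}\ge e/4$, we have $\log(k/3)\ge L$. All but at most $k$ of the sets satisfy $\max_uP_u(S_j)\le3/k$. For those sets, result iii) gives $L\omega_j\le\iota_j$, so their total weight is at most $2/L$. After the $k$ heaviest of them are also removed, the squared weights sum to at most $4/(kL^2)\le4\delta^2$. Hence $\kappa(\F,\delta)\le2k$, which proves the first claim.

For the second claim we may assume that $n\le\delta^{-2}$. Let $y$ be a uniformly chosen coordinate function. All coordinate functions have mean $1/2$, and any two are at distance $\int_0^12u(1-u)\,du=1/3$. In a given iteration, one draw contributes the variable $X=p_i(y_i-\hat y_i)/\pi_i$, whose conditional mean is $\bar X=1/2-\theta(\hat y)$. Its conditional variance is at least
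\[
\bigl(\E|X-\bar X|\bigr)^2=\|y-v\|^2,\qquad\text{where }v_i=\hat y_i+\bar X\pi_i/p_i .
\]
Once the external randomization is fixed, $v$ is a function of at most $n$ binary outcomes and takes at most $2^n\le d/2$ values. Each value is at distance less than $1/6$ from at most one coordinate function. So $\|y-v\|\ge1/6$ with probability at least $1/2$. The average mean squared error is therefore at least $1/(72KB)=1/(36n)$, which forces $n\ge\delta^{-2}/36$.
\end{proof}

\end{document}
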